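# A SHORT CONVERGENCE PROOF FOR LINEARIZED AUGMENTED LAGRANGIAN AND ALTERNATING DIRECTION METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Yuan introduced a linearized augmented Lagrangian method and two linearized alternating direction methods for nuclear norm minimization. They showed that the iterates converge when the proximal parameter satisfies $0<\tau<1/\rho(\mathcal A^*\mathcal A)$.

We give one short proof for all three methods. It assumes only that a KKT pair exists, which the original analysis also uses and which is necessary for convergence. The proof evaluates an affine function at two points and then picks a nearest point in the closure of the orbit. It needs no reformulation of the methods, no summation, and no limit in the optimality conditions. Under the same assumption, one further inequality gives the known sharp range $0<\tau<4/(3\rho(\mathcal A^*\mathcal A))$.

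*2020 Mathematics Subject Classification.* 90C25, 65K05.

*Key words and phrases.* Nuclear norm, linearized augmented Lagrangian method, linearized alternating direction method, global convergence.

## 1. Introduction

Let $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^p$ be linear and let $b\in\mathbb R^p$. A standard way to recover a low-rank matrix from exact measurements $b$ is to solve

$$\min_X\{\|X\|_*:\mathcal AX=b\},\tag{1.1}$$

where $\|X\|_*$ is the sum of the singular values of $X$. For noisy measurements one fixes $\mu>0$ or $\delta>0$ and solves

$$\min_X\ \|X\|_*+\frac1{2\mu}\|\mathcal AX-b\|^2\tag{1.2}$$

or

$$\min_X\{\|X\|_*:\|\mathcal AX-b\|\le\delta\}.\tag{1.3}$$

Yang and Yuan [19] proposed a linearized augmented Lagrangian method (LALM) for (1.1) and linearized alternating direction methods (LADMs) for (1.2) and (1.3). Their main result [19, Theorems 3.3, 4.2 and 4.3] says that the whole sequence of primal and dual iterates converges. It holds for every penalty parameter, every starting point and every proximal parameter $0<\tau<1/\rho(\mathcal A^*\mathcal A)$. For the LALM, it had been shown earlier that accumulation points are solutions [20].

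Several other proofs are available. The methods are equivalent to the primal-dual method of Chambolle and Pock [4], which is a proximal point method in a suitable metric [10]. This interpretation gives the simplest proof known to us; see also [2, 5, 14]. One can instead use Douglas–Rachford splitting on a larger space [16], or the hybrid proximal extragradient framework [8, 15, 18]. Longer arguments extend the range of $\tau$ by the factor $4/3$ [1, 9, 13].

In this paper we prove the three theorems of [19] together, in the original variables, provided that a KKT pair exists. This assumption cannot be removed. The proof has two steps. First, every KKT pair lies strictly on the new iterate's side of the perpendicular bisector of two successive iterates, unless the old iterate is already a KKT pair. Second, a point of the closure of the orbit nearest to a KKT pair must therefore be a KKT pair, and it is the limit. Both steps have antecedents, which we credit in Section 5. Our contribution is to show that they suffice, so that the other stages of the earlier proofs can be omitted.

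We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, which are the Frobenius ones for matrices. The adjoint of $\mathcal A$ is $\mathcal A^*$, and $\rho:=\rho(\mathcal A^*\mathcal A)$ is the largest eigenvalue of $\mathcal A^*\mathcal A$. The parameters $\beta>0$ and $\tau>0$ are fixed.

Section 2 writes the three methods as one scheme, and Section 3 proves convergence. Section 4, which is not needed for the theorems of [19], treats larger values of $\tau$. Section 5 compares the proof with earlier ones, and Section 6 concludes.

## 2. Linearized ALM and ADMs for (1.1)–(1.3)

We use two elementary facts about a closed proper convex function $h$; see [17]. First, the unique minimizer $y=\operatorname{prox}_h(z)$ of $h+\frac12\|\cdot-z\|^2$ is characterized by $z-y\in\partial h(y)$. Second, $\partial h$ is monotone:

$$\langle y-y',s-s'\rangle\ge0\qquad\text{for } s\in\partial h(y),\ s'\in\partial h(y').$$

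For $y=\operatorname{prox}_h(z)$ and $y'=\operatorname{prox}_h(z')$ these give $\|y-y'\|^2\le\langle y-y',z-z'\rangle$, so $\operatorname{prox}_h$ is nonexpansive. The singular value shrinkage operator is $\mathcal D_t=\operatorname{prox}_{t\|\cdot\|_*}$ [3].

### 2.1. A common model

Let $\phi$ be the indicator function of $\{0\}$, the function $\frac1{2\mu}\|\cdot\|^2$, or the indicator function of $\{r:\|r\|\le\delta\}$. Then (1.1), (1.2) or (1.3), respectively, becomes

$$\min_{X,r}\{\|X\|_*+\phi(r):\mathcal AX-b=r\}.\tag{2.1}$$

Let $\mathcal K$ be the set of *KKT pairs*, that is, of pairs $(X^*,\lambda^*)$ with

$$\mathcal A^*\lambda^*\in\partial\|X^*\|_*,\qquad-\lambda^*\in\partial\phi(r^*),\qquad\text{where } r^*:=\mathcal AX^*-b.\tag{2.2}$$

Adding the two subgradient inequalities at any feasible point shows that $(X^*,r^*)$ then solves (2.1).

### 2.2. A common scheme

Given $u=(X,\lambda)$, compute $u^+=(X^+,\lambda^+)$ by

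$$r^+=\operatorname{prox}_{\phi/\beta}(\mathcal AX-b-\lambda/\beta),\tag{2.3a}$$

$$X^+=\mathcal D_{\tau/\beta}\Big(X+\frac\tau\beta\mathcal A^*\tilde\lambda\Big),\qquad\text{where }\tilde\lambda:=\lambda-\beta(\mathcal AX-r^+-b),\tag{2.3b}$$

$$\lambda^+=\lambda-\beta(\mathcal AX^+-r^+-b).\tag{2.3c}$$

For the three choices of $\phi$, this is exactly the LALM (3.7) and the LADMs (4.7) and (4.20) of [19]. The gradient called $g^k$ there is $-\mathcal A^*\tilde\lambda/\beta$.

The map $T:u\mapsto u^+$ is continuous, because proximal maps are. The iterates are $u^{k+1}=Tu^k$, and $r^{k+1}$ and $\tilde\lambda^k$ denote the values of $r^+$ and $\tilde\lambda$ at $u^k$.

The characterization of proximal maps and the definition of $\tilde\lambda$ give

$$\frac\beta\tau(X-X^+)+\mathcal A^*\tilde\lambda\in\partial\|X^+\|_*,\qquad-\tilde\lambda\in\partial\phi(r^+),\qquad\lambda^+-\tilde\lambda=\beta\mathcal A(X-X^+).\tag{2.4}$$

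Since $\tilde\lambda=\lambda$ means $r^+=\mathcal AX-b$, it follows that

$$X^+=X\ \text{ and }\ \tilde\lambda=\lambda\quad\Longrightarrow\quad u\in\mathcal K\ \text{ and }\ u^+=u.\tag{2.5}$$

## 3. Convergence analysis

### 3.1. Global convergence

As in [19], we use the norm $\|u\|_G^2=\frac\beta\tau\|X\|^2+\frac1\beta\|\lambda\|^2$ and its inner product $\langle\cdot,\cdot\rangle_G$. The theorem rests on one lemma.

**Lemma 3.1.** *For every $u^*\in\mathcal K$ and every $u$,*

$$\|u-u^*\|_G^2-\|u^+-u^*\|_G^2\ \ge\ \frac\beta\tau\|X-X^+\|^2-\beta\|\mathcal A(X-X^+)\|^2+\frac1\beta\|\lambda-\tilde\lambda\|^2.\tag{3.1}$$

*If $\tau\rho<1$, then $\|u^+-u^*\|_G\le\|u-u^*\|_G$, with equality only if $u\in\mathcal K$.*

*Proof.* The function $\ell(w):=\|u-w\|_G^2-\|u^+-w\|_G^2$ is affine. The left side of (3.1) is $\ell(u^*)$. By the last relation in (2.4), the right side is $\ell(\tilde u)$, where $\tilde u:=(X^+,\tilde\lambda)$. Since $(\lambda-\lambda^+)/\beta=\mathcal A(X^+-X^*)-(r^+-r^*)$, we have

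$$\begin{aligned}\tfrac12\big(\ell(u^*)-\ell(\tilde u)\big)&=\langle\tilde u-u^*,\,u-u^+\rangle_G\\&=\Big\langle X^+-X^*,\ \frac\beta\tau(X-X^+)+\mathcal A^*\tilde\lambda-\mathcal A^*\lambda^*\Big\rangle+\langle r^+-r^*,\ \lambda^*-\tilde\lambda\rangle.\end{aligned}$$

Both terms are nonnegative by (2.2), (2.4) and monotonicity. This proves (3.1). If $\tau\rho<1$, the right side of (3.1) is nonnegative and vanishes only when $X^+=X$ and $\tilde\lambda=\lambda$. In that case $u\in\mathcal K$ by (2.5). ∎

We can now prove the main result.

**Theorem 3.2.** *Suppose that $\mathcal K\neq\emptyset$, $\beta>0$, $\tau>0$ and $\tau\rho<1$. For every starting point $(X^0,\lambda^0)$, the sequence $(r^k,X^k,\lambda^k)$ generated by (2.3) converges. Its limit $(\bar r,\bar X,\bar\lambda)$ satisfies $(\bar X,\bar\lambda)\in\mathcal K$ and $\bar r=\mathcal A\bar X-b$. In particular, $(\bar X,\bar r)$ solves (2.1).*

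*Proof.* Fix $u^*\in\mathcal K$. Let $C$ be the closure of $\{u^k:k\ge0\}$, and let $\bar u$ be a point of $C$ nearest to $u^*$ in the norm $\|\cdot\|_G$. By continuity $T\bar u\in C$, so $T\bar u$ is no nearer to $u^*$ than $\bar u$ is. Hence $\bar u\in\mathcal K$ by Lemma 3.1.

The same lemma, with $\bar u$ in place of $u^*$, shows that $\|u^k-\bar u\|_G$ is nonincreasing. Its infimum is $0$ because $\bar u\in C$. Thus $u^k\to\bar u$, and (2.3c) gives $r^k\to\mathcal A\bar X-b$. ∎

The three choices of $\phi$ give Theorems 3.3, 4.2 and 4.3 of [19].

### 3.2. A note on the assumption $\mathcal K\ne\emptyset$

The analysis in [19] takes a KKT pair from standard convex programming theory; see (3.8) and (4.8) there. Nothing is lost by assuming one. If $u^k$ converges, its limit satisfies $u^+=u$ by continuity. Then $\tilde\lambda=\lambda$ by (2.4), and the limit lies in $\mathcal K$ by (2.5).

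For completeness, we determine when $\mathcal K\neq\emptyset$. Let $F(X)=\|X\|_*+\phi(\mathcal AX-b)$, and suppose that some $\mathcal AX-b$ lies in the relative interior of $\operatorname{dom}\phi$. Then $F$ is closed, proper and coercive, so it has a minimizer $X^*$. The sum and chain rules [17, Theorems 23.8 and 23.9] give

$$0\in\partial F(X^*)=\partial\|X^*\|_*+\mathcal A^*\partial\phi(\mathcal AX^*-b),$$

which is (2.2). This covers every feasible instance of (1.1), every instance of (1.2), and every instance of (1.3) with $d:=\min_X\|\mathcal AX-b\|<\delta$. If $\|b\|\le\delta$ in (1.3), then $(0,0)\in\mathcal K$.

Infeasible problems have no KKT pair. The only case left is (1.3) with $d=\delta<\|b\|$, and it has none either. Indeed, for a KKT pair, $r^*$ would be a least squares residual, so $\mathcal A^*r^*=0$. The vector $-\lambda^*$ would be normal to the ball at $r^*$, hence a multiple of $r^*$. Then $0=\mathcal A^*\lambda^*\in\partial\|X^*\|_*$, so $X^*=0$ and $\|b\|\le\delta$, a contradiction.

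This degenerate case must therefore be understood as excluded from [19, Theorem 4.3]. Theorem 3.2 covers every instance in which the conclusions of [19] can hold.

## 4. Larger proximal parameters

The experiments in [19] use $\tau=1/\rho$, just outside the range of Theorem 3.2. Convergence is known to persist for $\tau\rho<4/3$ [9]. We now recover this by applying the nonexpansiveness of $\mathcal D_{\tau/\beta}$ to two successive steps.

For $u^*\in\mathcal K$, put

$$q(D):=\frac\beta{2\tau}\|D\|^2-\frac\beta4\|\mathcal AD\|^2,\qquad V(u):=\|u^+-u^*\|_G^2+q(X^+-X).$$

The function $V$ is continuous, and $q\ge0$ when $\tau\rho\le4/3$.

**Lemma 4.1.** *If $u^*\in\mathcal K$ and $\tau\rho\le4/3$, then every orbit of $T$ satisfies*

$$V(u^{k-1})-V(u^k)\ge\frac\beta\tau\Big(1-\frac34\tau\rho\Big)\|X^{k+1}-X^k\|^2,\qquad k\ge1.\tag{4.1}$$

*Proof.* Set

$$D=X^k-X^{k-1},\qquad E=X^{k+1}-X^k,\qquad a=\mathcal AD,\qquad h=(\tilde\lambda^k-\tilde\lambda^{k-1})/\beta.$$

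By (2.3b) and nonexpansiveness, $\|E\|\le\|D+\tau\mathcal A^*h\|$. Therefore

$$\frac{\|E\|^2-\|D\|^2}\tau\le2\langle a,h\rangle+\frac43\|h\|^2=2\|a+h\|^2-\frac12\|a\|^2-\frac16\|3a+2h\|^2.$$

By (2.4), $\tilde\lambda^k-\lambda^k=\beta(a+h)$. Dropping the last square, we obtain

$$\frac1\beta\|\lambda^k-\tilde\lambda^k\|^2\ge\frac\beta{2\tau}\|E\|^2-q(D).$$

Insert this into (3.1) at $u=u^k$, and add $q(D)-q(E)$ to both sides. The result is

$$V(u^{k-1})-V(u^k)\ge\frac\beta\tau\|E\|^2-\frac{3\beta}4\|\mathcal AE\|^2,$$

which implies (4.1). ∎

**Theorem 4.2.** *Suppose that $\mathcal K\ne\emptyset$, $\beta>0$, $\tau>0$ and $\tau\rho<4/3$. Then the conclusion of Theorem 3.2 holds.*

*Proof.* Fix $u^*\in\mathcal K$. By Lemma 4.1, $\|u^{k+1}-u^*\|_G^2\le V(u^k)\le V(u^0)$, so the closure $C$ of the orbit is compact. Let $\bar u$ minimize $V$ on $C$. The points $\bar u^j=T^j\bar u$ lie in $C$, so (4.1) forces $V(\bar u^j)$ to be constant and $\bar X^1=\bar X^2=\bar X^3$.

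The equality $V(\bar u^1)=V(\bar u^2)$ now reads $\|\bar u^2-u^*\|_G=\|\bar u^3-u^*\|_G$. At $\hat u:=\bar u^2$ we thus have $X^+=X$ and, by (3.1), $\tilde\lambda=\lambda$. By (2.5), $\hat u\in\mathcal K$ and $T\hat u=\hat u$.

Let $\hat V$ be the function $V$ formed with $\hat u$ in place of $u^*$. The sequence $\hat V(u^k)$ is nonincreasing. Its infimum is $0$, because $\hat u\in C$ and $\hat V(\hat u)=0$. Hence $\|u^{k+1}-\hat u\|_G^2\le\hat V(u^k)\to0$, and (2.3c) gives the convergence of $r^k$. ∎

The value $\tau\rho=4/3$ cannot be included. In (1.1), take $X\in\mathbb R^{1\times2}$, $\mathcal AX=X_{11}$, $b=2$, $\beta=1$ and $\tau=4/3$. Then $T$ interchanges the points $\big((3,0),\tfrac12\big)$ and $\big((1,0),\tfrac32\big)$.

## 5. Connections to existing work

Simplicity is a matter of judgment. We therefore state which steps of the earlier proofs are removed and which ideas are borrowed.

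### 5.1. Connections to the original proof

The norm $\|\cdot\|_G$ and the plan of proving that distances decrease come from [19]. There the monotonicity inequality is expressed through $\lambda^+$, which leaves a cross term. That term is controlled by a weighted Cauchy–Schwarz inequality with tuned constants. Convergence is then deduced from vanishing increments, a convergent subsequence and limits in the optimality conditions. The argument is given separately for (1.1) and (1.2), and omitted for (1.3).

In Lemma 3.1 no cross term arises, because the two sides of (3.1) are values of the same affine function.

### 5.2. Connections to proximal point methods

The proximal point proof [10], applied to (2.3), has four stages.

1. Eliminate $r$ by conjugating $\phi$, and rewrite the method in the variables $(X^k,\tilde\lambda^k)$. At the end, translate back to $\lambda^k$ and $r^k$.
2. Identify the new recursion as a proximal point iteration for a saddle operator, with preconditioner
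$$\begin{pmatrix}\frac\beta\tau\mathcal I&\mathcal A^*\\ \mathcal A&\frac1\beta\mathcal I\end{pmatrix},$$
and check that this is positive definite.
3. Use monotonicity to show that distances decrease in the resulting metric.
4. Sum the decreases, extract a convergent subsequence, identify its limit by closedness of the operator, and deduce convergence of the whole sequence. Alternatively, cite a convergence theorem that contains these steps.

Our proof has no counterpart of stages 1 and 2. Lemma 3.1 corresponds to stage 3, and the choice of one nearest point replaces stage 4. The four-line argument of Lu and Yang [14] also starts from a proximal point form, but it bounds an ergodic gap and does not give convergence of the iterates. The Douglas–Rachford approach [16] requires an operator square root and the convergence theory of that method.

### 5.3. Connections to extragradient and fixed point arguments

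The closest antecedents of Lemma 3.1 are the following. The intermediate multiplier $\tilde\lambda$ is used by He and Yuan [11] and by Monteiro and Svaiter [15]. The inequality $\ell(u^*)\ge\ell(\tilde u)$ is an instance of the basic estimate for the hybrid proximal extragradient method of Solodov and Svaiter [18]. That framework is applied to proximal ADMs in [8]. We do not claim this inequality as new. Those works use it quantitatively, whereas Theorem 3.2 needs only the sign of $\ell(\tilde u)$.

Lemma 3.1 makes $T$ a paracontraction when $\tau\rho<1$. Convergence of the iterates of continuous paracontractions in finite dimensions is classical [7]; see also Edelstein [6] and LaSalle's invariance principle [12]. Our nearest point argument is a variant of that reasoning, proved in full above. It uses finite dimension to obtain the nearest point, and it gives no rate of convergence.

### 5.4. Connections to results with the factor 4/3

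The range in Theorem 4.2 and its sharpness are due to He, Ma and Yuan [9]; see also [13]. Banert, Upadhyaya and Giselsson [1] prove a more general result, in Hilbert space and with an extrapolation parameter. The ideas of comparing successive subproblems and of adding an increment term to the distance come from this literature. For the scheme (2.3), Lemma 4.1 reduces the additional estimate to one use of nonexpansiveness and one completed square.

## 6. Conclusions

When a KKT pair exists and $\tau\rho<1$, the three linearized methods of [19] converge by one monotonicity computation and one choice of a nearest point. One further inequality extends the result to $\tau\rho<4/3$. Apart from Section 3.2 and the example in Section 4, we used only that $\|\cdot\|_*$ and $\phi$ are closed, proper and convex. The proofs therefore apply to any two such functions on finite-dimensional spaces, provided that a KKT pair exists.
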